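# Paying for Every Probe: Tight Bounds for Partially Informed Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In partially informed optimization, one component of the gradient is observed and the residual is learned from noisy function values. The PISO method of Chayti, Mirrokni and Jaggi (2026) needs $O(d^2\sigma^2\Delta\,L^2L_v\,\varepsilon^{-6})$ evaluations, where $L$ is the smoothness of the objective and $L_v\le L$ is the Lipschitz constant of the residual. We ask how far this can be improved when every evaluation is a deployed decision, so that the squared gradient norm is averaged over all queries, probes included. The answer depends on how the known component is known. If it is observed only at deployed decisions, PISO is minimax optimal in all six parameters, up to an absolute constant, already in polylogarithmic dimension. If it is given in closed form, the factor $L^2L_v$ in the leading term can be replaced by $L^{4/5}L_v^{11/5}$, and these exponents are optimal. In the second setting our bounds match up to a logarithm for affine known components, and up to a further factor $d^{9/10}$ in general.

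## 1 Introduction

Consider a smooth nonconvex objective $F:\mathbb R^d\to\mathbb R$ with
$$\nabla F(x)=g_{\mathrm K}(x)+v(x),\tag{1}$$
where $g_{\mathrm K}$ is observed and the residual $v$ is seen only through noisy values of $F$. Applications give two kinds of access to $g_{\mathrm K}$.

**Access by deployment.** In performative prediction (Perdomo et al., 2020), $g_{\mathrm K}(x)$ is the mean loss gradient on the population that the decision $x$ induces. One has to deploy $x$ to learn it.

**Access in closed form.** If $F$ is an explicit cost plus an opaque term, then $g_{\mathrm K}$ is a formula that can be evaluated offline.

In both cases a function value is obtained by exposing someone to a decision. A poor decision does the same harm whether the method calls it an iterate or a probe. We therefore require the average of $\|\nabla F\|^2$ over *all* deployed decisions to be at most $\varepsilon^2$.

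**Prior approaches and this work.** Chayti et al. (2026) track the residual with one random probe per update. Their rate replaces one of the three factors $L$ in the black-box rate of Hikima and Takeda (2025) by $L_v$. They attribute the remaining $L^2$ to finite-difference bias. This leaves open whether $L^2L_v$ belongs to the problem or to the estimator, and we know of no lower bound that separates the two constants. We answer the question for the criterion above. The lower bounds use the cost of probes in an essential way. We do not claim them for methods judged only by a final output.

**Contributions.**

- Under access by deployment, every randomized method needs $\Omega(d^2\sigma^2\Delta L^2L_v\varepsilon^{-6})$ rounds, even if $g_{\mathrm K}$ is observed exactly. PISO attains this bound (Theorem 1).
- Under access in closed form, a new method has leading factor $L^{4/5}L_v^{11/5}$ (Theorem 2).
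- These exponents cannot be improved, even when $g_{\mathrm K}$ is the gradient of a fixed convex quadratic (Theorem 3).
- Theorem 1 needs some condition on the dimension (Corollary 4).

## 2 From counting probes to paying for them

**Setting and notation.** In round $t$ a method deploys $x_t\in\mathbb R^d$ and observes $g_{\mathrm K}(x_t)$ and $F(x_t)+\sigma\xi_t$, where the $\xi_t$ are independent standard Gaussians. It may randomize, adapt and repeat decisions, and it knows all problem parameters. Its *regret* is
$$\mathcal R_N:=\sum_{t=1}^N\mathbb E\|\nabla F(x_t)\|^2 .$$
Let $\Delta$ bound the initial gap. Three dimensionless quantities govern the problem:
$$\kappa:=\frac L{L_v},\qquad T:=\frac{L_v\Delta}{\varepsilon^2},\qquad S:=\frac{d^2\sigma^2L_v^2}{\varepsilon^4}.$$
The rate of PISO is $ST\kappa^2$. The next two paragraphs are informal and use units in which $L_v$ and $\varepsilon$ are of order one.

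**The cost of a probe.** Suppose the current decision lies in a bowl of curvature $\kappa$. A probe of length $\mu$ incurs regret $\kappa^2\mu^2$, and about $S/\mu^2$ such probes determine the residual to constant accuracy. The total is $S\kappa^2$ for every $\mu$. Our first construction imposes this cost $T$ times in succession, while the objective falls by only a constant each time.

**Probing where the gradient is small.** Now suppose $g_{\mathrm K}$ is given in closed form, and fix a tolerance $\Gamma\ge1$. An estimate $m$ of the residual with error $\Gamma$ costs $S\kappa^2/\Gamma^2$ and stays valid over a distance $\Gamma$. It identifies the nearby decisions whose gradient is $O(\Gamma)$, and only these need to be compared in order to descend. Comparing them at unit distance takes about $S$ rounds, each of regret $\Gamma^2$. One unit of progress therefore costs
$$S\left(\kappa^2/\Gamma^3+\Gamma^2\right),$$
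which is of order $S\kappa^{4/5}$ at $\Gamma=\kappa^{2/5}$.

Algorithm 1 implements this in units with $L_v=1$ and $\varepsilon=4$. Set $(r,\omega)=(1/256,\,1)$ if $g_{\mathrm K}$ is affine, and $(r,\omega)=(1/(256\sqrt d),\,d^{3/2})$ otherwise. Let $\Gamma=(\kappa^2/\omega)^{1/5}$. Write $\mathbb B(x,r)$ for the closed ball, and
$$I_x(y):=\int_0^1\langle g_{\mathrm K}(x+s(y-x)),\,y-x\rangle\,ds .$$

**Algorithm 1.** Start from $x=0$, $m=0$ and the error bound $e=\max\{\Gamma,2\sqrt\Delta\}$. Repeat steps 1–4.

1. *Slide.* Move $x$ at unit speed along $-(g_{\mathrm K}+m)$ until the first time $s\ge0$ at which $\|g_{\mathrm K}(x)+m\|\le2(e+s)$. Add $s$ to $e$. Nothing is deployed.
2. *Refresh.* If $e>2\Gamma$, halve $e$, replace $m$ by an estimate of $v(x)$ with error at most $e/2$, and return to step 1.
3. *Jump.* If some $y\in\mathbb B(x,r)$ has $I_x(y)+\langle m,y-x\rangle\le-4\Gamma r$, move to it, add $r$ to $e$, and return to step 1.
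4. *Compare.* Estimate $F(y)-F(x)$ to within $r/8$, uniformly on
$$\mathcal Y:=\{y\in\mathbb B(x,r):\|g_{\mathrm K}(y)+m\|\le20\Gamma\}.$$
If some $y\in\mathcal Y$ has estimate at most $-r/4$, move to it and add $r$ to $e$. Otherwise go to step 5.
5. *Finish.* Set $e=3\Gamma$. Let $y$ always denote a minimizer of $\|g_{\mathrm K}+m\|$ on $\mathbb B(x,r)$ for the current $m$. While $e>1$, replace $m$ by an estimate of $v(y)$ with error at most $e/4$, then halve $e$. Deploy $y$ in all remaining rounds.

## 3 Complexity

**Assumption 1 (Instances).** $F$ is $L$-smooth with $F(0)-\inf F\le\Delta$. The residual is $L_v$-Lipschitz, with $L_v\le L$ and $\|v(0)\|^2\le L_v\Delta$.

**Assumption 2 (Accuracy).** $d\ge2$, $\varepsilon^2\le\sigma L_v$, and $T\ge C_0$ for a sufficiently large absolute constant $C_0$.

Assumption 2 holds for all small $\varepsilon$ and gives $S\ge d^2$. Both assumptions are in force throughout.

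Let $\mathsf N_{\rm dep}$ be the least $N$ for which some method has $\mathcal R_N\le N\varepsilon^2$ on every instance. Define $\mathsf N_{\rm cf}$ in the same way for methods that receive the whole map $g_{\mathrm K}$ in advance. Define $\mathsf N_{\rm aff}$ by further restricting to affine $g_{\mathrm K}$. Thus $\mathsf N_{\rm aff}\le\mathsf N_{\rm cf}\le\mathsf N_{\rm dep}$. All implied constants are absolute.

### 3.1 Access by deployment

**Theorem 1 (PISO is optimal).** PISO attains $\mathsf N_{\rm dep}=O(ST\kappa^2)$. If $d\ge C_0\log^2(ST\kappa)$, then
$$\mathsf N_{\rm dep}=\Theta(ST\kappa^2)=\Theta\!\left(\frac{d^2\sigma^2\Delta\,L^2L_v}{\varepsilon^6}\right).$$

The lower bound also applies to performative prediction with a known loss and fully observed samples. Take the loss $\zeta_0+\langle\zeta_1,x\rangle$, and let the decision $x$ induce
$$\zeta_1=g_{\mathrm K}(x),\qquad \zeta_0\sim\mathcal N\big(F(x)-\langle g_{\mathrm K}(x),x\rangle,\ \sigma^2\big).$$
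The risk is $F$, the mean loss gradient is $g_{\mathrm K}$, and one sample is equivalent to one of our observations.

### 3.2 Access in closed form

Write $\Lambda:=\log(d\kappa T)$.

**Theorem 2 (Upper bound).**
$$\mathsf N_{\rm aff}=O\big(\Lambda S(T\kappa^{4/5}+\kappa^2)\big),\qquad \mathsf N_{\rm cf}=O\big(\Lambda S(d^{9/10}T\kappa^{4/5}+\kappa^2)\big).$$

**Theorem 3 (Lower bound).** If $d\ge C_0\log^2(ST\kappa)$, then
$$\mathsf N_{\rm aff}=\Omega\big(S(T\kappa^{4/5}+\kappa^2)\big)=\Omega\!\left(\frac{d^2\sigma^2\Delta\,L^{4/5}L_v^{11/5}}{\varepsilon^6}+\frac{d^2\sigma^2L^2}{\varepsilon^4}\right).$$
This holds with $g_{\mathrm K}$ a fixed positive multiple of a coordinate projection.

Knowing the formula for $g_{\mathrm K}$ is therefore worth a factor $\min\{\kappa^{6/5},T\}$ over observing it exactly, up to $\Lambda d^{9/10}$. The latter is polylogarithmic at the smallest admissible dimension. With exponentially many rounds, a method can tabulate the formula itself.

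**Corollary 4 (Long horizons).** For an absolute constant $C$,
$$\mathsf N_{\rm dep}\le C\Lambda S(d^{9/10}T\kappa^{4/5}+\kappa^2)+(Cd\kappa)^{d+2}T^2 .$$

Fix $d$, take $T=\kappa^2$ with $\kappa$ large, and let $\sigma\to\infty$. The corollary then shows that the dimension hypothesis of Theorem 1 cannot be deleted.

| Access to $g_{\mathrm K}$ | Lower bound | Upper bound |
|---|---|---|
| By deployment | $L^2L_v$ | $L^2L_v$ (PISO) |
| Closed form, affine | $L^{4/5}L_v^{11/5}$ | $\Lambda L^{4/5}L_v^{11/5}$ |
| Closed form, general | $L^{4/5}L_v^{11/5}$ | $\Lambda d^{9/10}L^{4/5}L_v^{11/5}$ |

*Table 1: The coefficient of $d^2\sigma^2\Delta\,\varepsilon^{-6}$.*

## 4 Related work

**Methods with a known component.** The decomposition (1) and the convergence theorem behind the upper half of Theorem 1 are due to Chayti et al. (2026). Reusing one estimate of an expensive component over many cheap steps is the principle of gradient sliding (Lan, 2016). For general $g_{\mathrm K}$, step 4 of Algorithm 1 uses optimal design under misspecification, as in Lattimore et al. (2020).

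**Regret.** Our criterion is the local regret of Hazan et al. (2017) for a fixed objective. Jagadeesan et al. (2022) also charge every deployment in performative prediction, but compare with a global optimum. Shamir (2013) separated regret from optimization error for noisy quadratics, using the fact that informative probes are costly. That argument underlies the cost of a single bowl and the additive term $S\kappa^2$. The terms containing $T$ require the constructions given here.

**Lower bounds for stationarity.** Chains of hidden directions come from Carmon et al. (2020). Xia and Yuan (2026) prove an $\Omega(d\varepsilon^{-4})$ zeroth-order bound for reusable samples, in dimension polynomial in $1/\varepsilon$. Like us, they attach an estimation task to each link of a chain and simulate replies from a revealed prefix. Wu et al. (2026) and Zhou et al. (2026) obtain lower bounds for derivative oracles in logarithmic and constant dimension, respectively. The latter reuse coordinates recursively, as we do. These works have no known component and do not charge for the quality of a query.

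## 5 Conclusion

When all deployed decisions count, the mixed constant $L^2L_v$ of PISO is the exact price of observing the known component only where one deploys. A closed form lowers the exponent of $L/L_v$ from $2$ to $4/5$, and no further.

We do not know whether the factor $d^{9/10}$ can be removed. Algorithm 1 is analysed for its statistical cost only, and its searches over small balls need not be computationally efficient. The case of a Lipschitz Hessian also remains open.

## Appendix A. Overview and notation

Appendix B builds the hard functions, and Appendix C proves the lower bounds. Appendix D derives the guarantee for PISO. Appendix E proves Theorem 2 and Corollary 4.

The letters $c,C$ denote positive absolute constants that may change between lines. Derivatives are measured in operator norm.

For $a,b>0$, replace $F(x)$, $g_{\mathrm K}(x)$, $\sigma$ and $\varepsilon$ by $aF(x/b)$, $(a/b)g_{\mathrm K}(x/b)$, $a\sigma$ and $(a/b)\varepsilon$. This gives an equivalent problem with the same $\kappa,T,S$. We may therefore assign any positive values to $L_v$ and $\varepsilon$.

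## Appendix B. The hard family

### B.1 Gadgets

Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,\frac12]$, $\chi=0$ on $[\frac34,\infty)$, and $|\chi'|\le8$. The map $q(y):=\chi(\|y\|/32)\,y$ is the identity on $\mathbb B(0,16)$ and satisfies
$$\|q(y)\|\le\min\{\|y\|,24\},\qquad\|\nabla q\|\le7,\qquad\|\nabla^2q\|\le C .$$

A *register* is a block $z$ of coordinates. A *key* is a vector $w$ attached to a register, together with a scale $R>0$. Assume for now that all keys have $\|w\|\le2$. Define
$$b_R(z):=\sqrt{R^2+\|z\|^2},\qquad D(z):=b_R(z)-b_R(z-Rw)+2R,$$
$$\varrho(z):=\|z/R-w\|,\qquad\lambda(z):=\chi(4\varrho(z)),\qquad\alpha(z):=\chi(8\varrho(z)).$$
Then $0\le D\le4R$, $\|\nabla D\|\le2$ and $\|\nabla^2D\|\le1/R$. The bumps $\lambda,\alpha$ have gradients at most $C/R$ and Hessians at most $C/R^2$.

A point *hits* the key if $\varrho\le\frac14$. Both bumps vanish near any point that does not hit it.

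For $t\ge0$ and $\psi\in\{\lambda,\alpha\}$, the vectors $\nabla b_R(z-Rw)$ and $-t\nabla\psi(z)$ are nonnegative multiples of $z-Rw$. The first has norm $\varrho/\sqrt{1+\varrho^2}$. Hence
$$\|\nabla b_R(z-Rw)-t\nabla\psi(z)\|\le\tfrac1{32}\ \Longrightarrow\ \varrho(z)<\tfrac1{16}\ \Longrightarrow\ \lambda(z)=\alpha(z)=1.\tag{2}$$

A *gadget* is a triple $(B,h,\phi)$ of smooth functions, with $h\ge0$ and $0\le\phi\le1$, such that for every $t\ge0$,
$$\|\nabla(B-h-t\phi)(x)\|\le\tfrac1{32}\ \Longrightarrow\ \phi(x)=1 .\tag{3}$$
We call $\phi$ its *flag*. The objective will be $B-h$, so every nearly stationary point raises the flag.

**Lemma 5 (Three operations).** Each of the following is a gadget.

(i) *Lock.* For $\tau\ge1$ and a key $u$ of scale $1/\tau$ in a register $y$,
$$B=\tfrac\tau2\|y\|^2,\qquad h=48+\langle u,q(y)\rangle,\qquad\phi=\chi(4\|\tau y-u\|).$$

(ii) *Relay.* Given a gadget $(B,h,\phi)$ in variables $x$ and a key in a new register $z$,
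$$B^+=B+b_R,\qquad h^+=h+\phi D,\qquad\phi^+=\lambda .$$

(iii) *Restart.* Given gadgets $(B,h_0,\phi_0)$ and $(B,h_1,\phi_1)$ in the same variables $x$, with $h_0\le E$, and a key in a new register $z$,
$$B^+=B+b_R,\qquad h^+=(1-\alpha)h_0+\alpha(h_1+E)+\big(\lambda+(1-\lambda)\phi_0\big)D,\qquad\phi^+=\alpha\phi_1 .$$

In a relay, raising the old flag draws $z$ toward $Rw$. In a restart, the first gadget does the same. Then $\lambda$ holds $z$ in place while $\alpha$ replaces the first gadget by the second.

*Proof.* The range conditions are immediate. Let $\Psi$ be the function differentiated in (3), and suppose $\|\nabla\Psi\|\le1/32$ at a given point.

(i) If $\|y\|>16$, the flag vanishes nearby and $\|\nabla\Psi\|\ge16-14$, a contradiction. So $\nabla\Psi=\tau y-u-t\nabla\phi$, which is $\tau y-u$ times a scalar at least one. Thus $\|\tau y-u\|\le1/32$ and $\phi=1$.

(ii) We have $\nabla_x\Psi=\nabla(B-h-D(z)\phi)(x)$ with $D(z)\ge0$, so $\phi(x)=1$. Then $\nabla_z\Psi=\nabla b_R(z-Rw)-t\nabla\lambda$, and (2) applies.

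(iii) Suppose $\varrho\ge1/8$. Then $\alpha$ vanishes near $z$, and $\nabla_x\Psi=\nabla(B-h_0-t'\phi_0)(x)$ with $t'=(1-\lambda)D\ge0$. Hence $\phi_0(x)=1$. For this $x$ the coefficient of $D$ is identically one, so $\nabla_z\Psi=\nabla b_R(z-Rw)$. This contradicts (2).

Therefore $\varrho<1/8$, and $\lambda=1$ near $z$. Now
$$\nabla_z\Psi=\nabla b_R(z-Rw)-(h_1+E-h_0+t\phi_1)\nabla\alpha .$$
The coefficient in parentheses is nonnegative, so (2) gives $\alpha=1$. Then $\nabla_x\Psi=\nabla(B-h_1-t\phi_1)(x)$, which gives $\phi_1(x)=1$. ∎

### B.2 A tree of gadgets

Fix $\tau\ge1$ and integers $0\le j\le k$. Set $R_i:=\max\{2^{2i/3},\,2^{i-|i-j|/3}\}$. Then
$$R_0=1,\qquad R_i\le4R_{i-1},\qquad\sum_iR_i2^{-i}\le C,\qquad\sum_{i>j}R_i^{-1}\le C2^{-j}.\tag{4}$$

A gadget of *level* $0$ is a lock followed by relays of scales $2^l/\tau$, for $l=1,\dots,\lceil\log_2\tau\rceil$. These scales sum to at most $4$, so $h\le E_0:=112$. The final flag has scale in $[1,2)$.

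A gadget of level $i\ge1$ starts from two gadgets of level $i-1$, in the same registers but with separate keys. Apply a restart with $E=E_{i-1}$ and then a relay, both of scale $R_i$. With a prime marking the relay key,
$$h=(1-\alpha)h_0+\alpha(h_1+E_{i-1})+\big(\lambda+(1-\lambda)\phi_0\big)D+\alpha\phi_1D',\qquad\phi=\lambda'.\tag{5}$$
Thus $h\le E_i:=2E_{i-1}+8R_i$, and $E_i\le C2^i$ by (4).

From now on $(B,h,\phi)$ is the gadget of level $k$. It is indexed by a binary tree with $2^k$ leaves $\ell$, ordered from left to right. Their lock keys $u_\ell$ all use one register $y$. There are $2k+\lceil\log_2\tau\rceil$ other registers. The function $B$ involves no keys, is $\tau$-smooth, and is minimized at $0$.

The *weight* $\theta_\nu(x)$ of a node $\nu$ is a product over its proper ancestors. An ancestor contributes $1-\alpha$ if $\nu$ lies under its first child, and $\alpha$ otherwise. The weights on each level sum to one, and $\theta_\nu$ is the sum of the weights of the leaves under $\nu$.

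By (5), $h$ depends on $y$ only through the lock flags and the term $\sum_\ell\theta_\ell\langle u_\ell,q(y)\rangle$.

**Lemma 6 (Regularity).** We have $\|\nabla h\|\le C(\tau+2^{k/3})$ and $\|\nabla^2h\|\le C\tau$. If vectors $a_\nu$ of norm at most $2$ are attached to the nodes of level $j$, then $\bar a:=\sum_\nu\theta_\nu a_\nu$ satisfies
$$\|\bar a\|\le2,\qquad\|\nabla\bar a\|\le C2^{-j},\qquad\|\nabla^2\bar a\|\le C4^{-j}.$$

*Proof.* Let $G_i$ and $H_i$ be the suprema of $\|\nabla h\|$ and $\|\nabla^2h\|$ over gadgets of level $i$. At level $0$, a relay of scale $R$ adds a term with gradient at most $C$ and Hessian at most $C/R$. Hence $G_0,H_0\le C\tau$.

In (5), all bumps and flags have gradients at most $C/R_i$ and Hessians at most $C/R_i^2$. The product rule gives
$$G_i\le G_{i-1}+C\,2^i/R_i+C,\qquad H_i\le H_{i-1}+C(G_{i-1}+1)/R_i+C\,2^i/R_i^2 .$$
The leading coefficients equal one because $h_0$ and $h_1$ enter as a convex combination. Since $R_i\ge2^{2i/3}$, we get $G_i\le C(\tau+2^{i/3})$. Then $H_i\le H_{i-1}+C\tau2^{-i/3}$, and these increments are summable.

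Likewise, $\bar a$ is built above level $j$ by the recursion $\bar a=(1-\alpha)\bar a_0+\alpha\bar a_1$. Level $i$ adds at most $C/R_i$ to the gradient bound and at most $C2^{-j}/R_i+C/R_i^2$ to the Hessian bound. Sum over $i>j$ using (4). ∎

### B.3 What a query reveals

Order the keys as follows. At a leaf, the lock key comes first, followed by the relay keys in order. At an internal node, list the keys of the first child, the restart key, the keys of the second child, and the relay key. The flag of every node is then the bump $\lambda$ of its last key.

Relative to a leaf $\ell$, call the keys before $u_\ell$ *old* and all others *new*.

**Lemma 7 (Locality).** For each leaf $\ell$ there are smooth functions $h^\ell$ and $\theta^\ell_{\ell'}$, $\ell'\le\ell$, determined by the old keys, with the following property. Near any point that hits no new key,
$$\phi=0,\qquad h=h^\ell+\theta^\ell_\ell\,\langle u_\ell,q(y)\rangle,\qquad\theta_{\ell'}=\begin{cases}\theta^\ell_{\ell'},&\ell'\le\ell,\\0,&\ell'>\ell.\end{cases}$$

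*Proof.* Near such a point, all bumps of new keys may be replaced by zero. Make this replacement and follow the path from $\ell$ to the root. At the leaf, $h=48+\langle u_\ell,q(y)\rangle$.

At an ancestor with $\ell$ under its first child, $\phi_0$, $\lambda$ and $\alpha$ are zero, so $h=h_0$. At an ancestor with $\ell$ under its second child, $\phi_1$ is zero and the restart key is old. There $h$ equals $\alpha h_1$ plus a function determined by old keys. This proves the formula for $h$.

After the replacement, all weights involve only old keys. A later leaf has the factor $\alpha=0$ from its lowest common ancestor with $\ell$. The last key of the root is always new, so $\phi=0$. ∎

## Appendix C. Proofs of the lower bounds

**Lemma 8 (Locating a Gaussian vector).** Let $u\sim\mathcal N(0,I_n/n)$. Suppose one observes $\langle u,a_t\rangle+s\xi_t$ for adaptively chosen $a_t$. On any history with $\sum_t\|a_t\|^2\le n^2s^2$, every ball of radius $\frac14$ has posterior probability at most $\exp(-n/2)$.

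*Proof.* The posterior is Gaussian with precision matrix $nI+s^{-2}\sum_ta_ta_t^\top$. Its trace is at most $2n^2$, so its determinant is at most $(2n)^n$. The density is therefore at most $(n/\pi)^{n/2}$. The ball has volume at most $(2\pi\mathrm e/n)^{n/2}4^{-n}$. The product is $(\mathrm e/8)^{n/2}\le\exp(-n/2)$. ∎

**Proposition 9 (Normalized bounds).** There are absolute constants $C_1\ge1\ge c_1>0$ with the following property. Let $k\ge1$ and put
$$n=\lfloor d/3\rfloor,\qquad W=\frac{n^2\sigma^2}2,\qquad p=\Big\lfloor\frac d{3(2k+\lceil\log_2\kappa\rceil)}\Big\rfloor .$$
Suppose that
$$(N+1)\,2^k\,(\lceil\log_2\kappa\rceil+4)\exp(-p/2)\le\tfrac12 .\tag{6}$$
Consider instances with $(L,L_v,\Delta)=(C_1\kappa,\,C_1,\,C_12^k)$.

(a) Under access by deployment, every method has $\mathcal R_N\ge c_1\min\{N,\,W2^k\kappa^2\}$ on some instance.

(b) For a fixed linear $g_{\mathrm K}$ given in advance, every method has $\mathcal R_N\ge c_1\min\{N,\,W\max\{2^k\kappa^{4/5},\kappa^2\}\}$ on some instance.

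In both parts, the lock register has dimension $n$ and the other registers of the tree have dimension $p$. Unused coordinates are ignored.

Draw all keys independently, from $\mathcal N(0,I_n/n)$ or $\mathcal N(0,I_p/p)$ as appropriate. By Gaussian concentration, each has norm above $2$ with probability at most $\exp(-p/2)$. The formulas of Appendix B and Lemma 7 remain valid without the norm bound.

We will bound $\sum_t\|\nabla F(x_t)\|^2$ from below on an event of probability at least $\frac12$, on which all keys have norm at most $2$. Averaging over the keys then yields an admissible instance with at least half that regret.

### C.1 Proof of Proposition 9(a)

*Step 1: the instance.* Take $\tau=\kappa$ and $j=0$. With $\bar u=\sum_\ell\theta_\ell u_\ell$, set
$$F=B-h,\qquad U=-\langle\bar u,q(y)\rangle,\qquad g_{\mathrm K}=\nabla(F-U).$$
By Lemma 6, $F$ is $C\kappa$-smooth, and $v=\nabla U$ is $C$-Lipschitz and bounded by $C$. The initial gap is at most $E_k\le C2^k$.

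*Step 2: a simulation.* A simulator keeps a current leaf $\ell$, initially the first, and knows the keys that are old for it. At a query $x_t$ with lock coordinates $y_t$, it computes $a_t=\theta^\ell_\ell(x_t)q(y_t)$. It returns the value
$$B(x_t)-h^\ell(x_t)-\langle u_\ell,a_t\rangle+\sigma\xi_t ,$$
together with the gradient at $x_t$ of
$$B-h^\ell+\sum_{\ell'<\ell}\theta^\ell_{\ell'}\langle u_{\ell'},q(y)\rangle .$$
By Lemma 7, these are the true replies whenever $x_t$ hits no new key.

After the round in which the sum of $\|a_t\|^2$ for the current leaf first exceeds $W$, the simulator moves to the next leaf and learns the keys that become old. It stops after the last leaf or after $N$ rounds.

*Step 3: no new key is hit.* The simulator's history consists of revealed keys and adaptively chosen Gaussian measurements of individual keys. The times of revelation are determined by that history. The likelihood therefore factorizes over the keys.

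Condition on the history before a round and on the method's random seed. The next query is then fixed. The key $u_\ell$ has a posterior covered by Lemma 8, and every other new key has its prior, also covered by that lemma. So each new key is hit with probability at most $\exp(-p/2)$.

There are at most $2^k(\lceil\log_2\kappa\rceil+3)$ keys. By (6), with probability at least $\frac12$, all have norm at most $2$ and no simulated query hits a new key. On this event the real and simulated runs, driven by the same seed and noise, agree until the simulator stops.

*Step 4: the cost.* On this event every simulated query has $\phi=0$, so $\|\nabla F\|>1/32$ by (3). If $\kappa\|y_t\|\ge28$, all lock flags vanish nearby, and
$$\|\nabla_yF\|=\|\kappa y_t-\nabla q(y_t)^\top\bar u\|\ge\kappa\|y_t\|-14\ge\kappa\|y_t\|/2 .$$
If $\kappa\|y_t\|<28$, then $1/32>\kappa\|y_t\|/896$. In both cases,
$$\|\nabla F(x_t)\|\ge\kappa\|y_t\|/896\ge\kappa\|a_t\|/896 .$$

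If the simulation lasts $N$ rounds, the squared gradients sum to at least $N/1024$. Otherwise all $2^k$ leaves were completed, and they sum to at least $c\kappa^22^kW$. ∎

### C.2 Proof of Proposition 9(b)

Add a register $y'\in\mathbb R^n$. Let $g_{\mathrm K}$ be the gradient of $\frac{A\kappa}2\|y'\|^2$, for an absolute constant $A\ge1$ chosen below.

**Case $2^k<\kappa^{6/5}$.** The maximum in the statement is $\kappa^2$. Take
$$F=\tfrac{A\kappa}2\|y'\|^2-\langle u,y'\rangle$$
with a single key $u$. This is admissible when $\|u\|\le2$.

Consider the rounds up to and including the one in which $\sum_t\|y'_t\|^2$ first exceeds $W$. By Lemma 8 and (6), with probability at least $\frac12$, we have $\|u\|\le2$ and
$$\|\nabla F\|=\|A\kappa y'_t-u\|>\tfrac14$$
in all these rounds. Then $\kappa\|y'_t\|\le\|\nabla F\|+2\le9\|\nabla F\|$. The squared gradients therefore sum to at least $c\min\{N,W\kappa^2\}$.

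**Case $2^k\ge\kappa^{6/5}$.**

*Step 1: the instance.* Let $\Gamma=2^j$ be the largest power of two not exceeding $\kappa^{2/5}$, so that $\Gamma^3\le2^k$. Build the tree with this $j$ and $\tau=1$. Call the nodes of level $j$ *blocks*. There are $2^k/\Gamma$ blocks, each with $\Gamma$ leaves.

Give each block $\nu$ an additional independent key $u'_\nu\in\mathbb R^n$. With $\bar u'=\sum_\nu\theta_\nu u'_\nu$, set
$$F(x,y')=B(x)-h(x)+\tfrac{A\kappa}2\|y'\|^2-\Gamma^2\langle\bar u'(x),q(y'/\Gamma)\rangle .\tag{7}$$
By Lemma 6, the last term has Hessian at most $C$ and $x$-gradient at most $C\|y'\|$. Thus $v$ is $C$-Lipschitz, $F$ is $(A+C)\kappa$-smooth, and $\|v(0)\|\le C2^{k/3}+2\Gamma\le C2^{k/3}$. The initial gap is at most $E_k+2\Gamma^2/\kappa\le C2^k$. Differentiating in $y'$ gives
$$A\kappa\|y'\|\le\|\nabla F\|+14\Gamma .\tag{8}$$

If $\|\nabla F\|\le1/64$, then (8) gives $\|y'\|\le15/A$. Choose $A$ so large that the $x$-gradient of the last term of (7) is then at most $1/64$. By (3),
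$$\phi(x)=0\ \Longrightarrow\ \|\nabla F\|>1/64.\tag{9}$$

*Step 2: the simulation.* The simulator keeps a current leaf $\ell$, in a current block $\nu$. It also knows the additional keys of the earlier blocks. It computes all weights from Lemma 7 and sets
$$a_t=\theta_\ell\,q(y_t),\qquad a'_t=\Gamma^2\theta_\nu\,q(y'_t/\Gamma).$$
If no new key of the tree is hit, $F$ equals a known number minus $\langle u_\ell,a_t\rangle+\langle u'_\nu,a'_t\rangle$. The simulator measures the two inner products separately, with independent Gaussian noises of variance $\sigma^2/2$, and combines them into its reply.

After each round, if the sum of $\|a'_t\|^2$ for the current block exceeds $W$, it moves to the first leaf of the next block. Otherwise, if the sum of $\|a_t\|^2$ for the current leaf exceeds $W$, it moves to the next leaf. It stops on leaving the last block or after $N$ rounds.

When $\theta_\nu>0$, the query and the history determine the vector
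$$\hat u_t:=\frac1{\theta_\nu}\Big(\frac{A\kappa}\Gamma y'_t-\sum_{\nu'<\nu}\theta_{\nu'}u'_{\nu'}\Big).$$
The likelihood again factorizes, and Lemma 8 applies to both current keys with $s^2=\sigma^2/2$. By (6), with probability at least $\frac12$:

- all keys have norm at most $2$;
- no new key of the tree is hit;
- $\|\hat u_t-u'_\nu\|>\frac14$ whenever $\hat u_t$ is defined.

Work on this event. The real and simulated runs agree as before.

*Step 3: the cost of a round.* We claim that
$$\|\nabla F\|\ge\Gamma\theta_\nu/4 .\tag{10}$$
This is trivial if $\theta_\nu=0$, and it follows from (8) if $\|y'_t\|>16\Gamma$. In the remaining case $\nabla_{y'}F=\Gamma\theta_\nu(\hat u_t-u'_\nu)$, which proves it.

Since $\theta_\ell\le\theta_\nu\le1$, inequalities (8) and (10) give
$$\|a_t\|\le24\theta_\nu\le\frac{96}\Gamma\|\nabla F\|,\qquad\|a'_t\|\le\Gamma\theta_\nu\|y'_t\|\le\frac{57\,\Gamma}\kappa\|\nabla F\| .$$

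*Step 4: the cost of a block.* A block ends in one of two ways. If its sum of $\|a'_t\|^2$ exceeds $W$, its squared gradients sum to at least $cW\kappa^2/\Gamma^2$. If all $\Gamma$ of its leaves are completed, they sum to at least $cW\Gamma^3$. Since $\Gamma^5\le\kappa^2$, each block costs at least $cW\Gamma^3$.

Completing all blocks therefore costs at least $cW2^k\Gamma^2\ge cW2^k\kappa^{4/5}/4$. If the simulation instead lasts $N$ rounds, (9) gives a cost of at least $N/4096$. ∎

### C.3 The lower bounds of Theorems 1 and 3

Rescale so that $L_v=C_1$ and $\varepsilon^2=c_1/2$. Let $k$ be the largest integer with $C_12^k\le\Delta$. For large $C_0$,
$$k\ge1,\qquad cT\le2^k\le T,\qquad cS\le W\le S .$$
The dimension hypothesis gives $p\ge cC_0\log(ST\kappa)$, so (6) holds for all $N\le ST\kappa^2$.

Proposition 9(a) gives $\mathcal R_N\ge2N\varepsilon^2$ for every $N\le W2^k\kappa^2$. Proposition 9(b) gives the same for every $N\le W\max\{2^k\kappa^{4/5},\kappa^2\}$. These are the two claimed bounds. ∎

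## Appendix D. The guarantee for PISO

Run PISO with known-component weight one, no mixing, no averaging of the known component, and one sample per query. Use spherical probes at distance $\mu$ from the iterate, and momentum $1-\beta$. The field $g_{\mathrm K}$ is exact and $2L$-Lipschitz.

We use the main theorem of Chayti et al. (2026), with their constants for spherical probes. For $\beta\le1/d$ and step size $\eta\le\min\{1/(18L),\,\beta/(11L_v)\}$, it states that the iterates satisfy
$$\frac1J\sum_{i<J}\mathbb E\|\nabla F(x_i)\|^2\le\frac{2\Delta}{\eta J}+\frac{6\|v(0)\|^2}{\beta J}+11\beta d^2\Big(\frac{\sigma^2}{\mu^2}+L^2\mu^2\Big)+120L^2\mu^2 .$$
Our $\mu$ is $\sqrt d$ times their radius parameter.

Take $\mu=\varepsilon/(40L)$, $\beta=c/(S\kappa^2)$ and $\eta=\beta/(11L_v)$. Since $S\ge d^2$, a small $c$ makes these choices admissible and the last two terms at most $\varepsilon^2/8$ together. The first two terms total at most $\varepsilon^2/8$ once $J\ge CST\kappa^2$.

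Each iteration uses three rounds, all within distance $\mu$ of $x_i$. The average regret is therefore at most $2(\varepsilon^2/4)+2L^2\mu^2\le\varepsilon^2$. This completes the proof of Theorem 1. ∎

## Appendix E. Analysis of Algorithm 1

If $\kappa^2<\omega$, then $\kappa^2\le\omega^{3/5}\kappa^{4/5}$ and Appendix D already proves Theorem 2. Assume henceforth that $\Gamma\ge1$. In the units of the algorithm, $L=\kappa$, $\Delta=16T$ and $d^2\sigma^2=256S$.

For general $g_{\mathrm K}$, we use only that $g_{\mathrm K}$ is Lipschitz and that the residual satisfies
$$\|v(y)-v(y')\|\le\|y-y'\|+r,\qquad\|v(0)\|\le\sqrt\Delta+r.\tag{11}$$
The slack $r$ will give Corollary 4.

### E.1 The two estimators

We use the standard median device. Suppose an estimator is within $a$ of its target with probability at least $7/8$. Among $O(\log(1/\delta))$ independent copies, select one that is within $2a$ of more than half of them. By Hoeffding's inequality, such a copy exists and is within $3a$ of the target with probability at least $1-\delta$.

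**Lemma 10 (Gradient estimation).** Let $H$ be $L_H$-smooth and let $a>0$. With probability at least $1-\delta$, one can estimate $\nabla H(x)$ to within $a$ from
$$O\big((d^2+d^2\sigma^2L_H^2/a^4)\log(1/\delta)\big)$$
noisy values of $H$, all taken in $\mathbb B(x,a/L_H)$.

*Proof.* Let $\mu=a/(12L_H)$ and draw a uniformly random orthonormal basis $(s_i)$. Let $Z=\sum_iZ_is_i$, where $Z_i$ is the noisy central difference at radius $\mu$ along $s_i$.

The mean of $Z$ is the average of $\nabla H$ over $\mathbb B(x,\mu)$ (Flaxman et al., 2005). Its bias is thus at most $a/12$. Also
$$\mathbb E\|Z-\nabla H(x)\|^2\le d\big(L_H^2\mu^2/4+\sigma^2/(2\mu^2)\big).$$
The average of $O(d+d\sigma^2L_H^2/a^4)$ copies has mean squared error at most $a^2/72$. It is therefore within $a/3$ with probability at least $7/8$. Each copy uses $2d$ values. Apply the median device. ∎

Apply this with $H=F$ and subtract $g_{\mathrm K}(x)$. At a point with $\|\nabla F(x)\|\le12a$, estimating $v(x)$ to within $a$ incurs regret at most
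$$C\big(d^2a^2+S\kappa^2/a^2\big)\log(1/\delta).\tag{12}$$

**Lemma 11 (Comparison).** Suppose $\|g_{\mathrm K}(x)+m\|\le4\Gamma$. The estimates of step 4 can be obtained with probability at least $1-\delta$ from $O(\omega rS\log(1/\delta))$ deployments, all in $\mathcal Y$.

*Proof.* *Affine case.* Write $g_{\mathrm K}(y)=My+b$, $K(y)=\frac12\langle y,My\rangle+\langle b,y\rangle$ and $U=F-K$. The Hessian of $U$ is almost everywhere the symmetric part of $\nabla v$, so $U$ is $1$-smooth.

Let $Q=(r^{-2}I+\Gamma^{-2}M^\top M)^{-1/2}$. Then
$$\|Qz\|^2/r^2+\|MQz\|^2/\Gamma^2=\|z\|^2 .$$
Hence $x+Qz\in\mathcal Y$ whenever $\|z\|\le1$. Conversely, each $y\in\mathcal Y$ has $\|M(y-x)\|\le24\Gamma$, so $\|Q^{-1}(y-x)\|\le25$.

The function $H(z)=U(x+Qz)$ is $r^2$-smooth. Lemma 10 with $a=r^2$ gives an estimate $\hat G$ of $\nabla H(0)$ from $O(S\log(1/\delta))$ deployments in $\mathcal Y$. For every $y\in\mathcal Y$, the quantity
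$$K(y)-K(x)+\langle\hat G,Q^{-1}(y-x)\rangle$$
differs from $F(y)-F(x)$ by at most $25r^2+r^2/2\le r/8$.

*General case.* Put $\varphi(y)=(1,y-x)$ and $\vartheta=(F(x),v(x))$. By (11),
$$|F(y)-I_x(y)-\langle\vartheta,\varphi(y)\rangle|\le2r^2\qquad(y\in\mathcal Y).$$
Work in the span of the compact set $\varphi(\mathcal Y)$, of dimension $d'\le d+1$, and replace $\vartheta$ by its projection onto that span.

We use the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1). It gives probabilities $\pi_i$ on at most $d'(d'+1)/2$ points $y_i\in\mathcal Y$ such that $V=\sum_i\pi_i\varphi(y_i)\varphi(y_i)^\top$ satisfies $\varphi(y)^\top V^{-1}\varphi(y)\le d'$ on $\mathcal Y$.

Let $n_0=8d'\sigma^2/r^4$, and deploy $y_i$ exactly $\lceil n_0\pi_i\rceil$ times. Let $Y_i$ be the sample mean minus $I_x(y_i)$, and set
$$\hat\vartheta=V^{-1}\sum_i\pi_iY_i\,\varphi(y_i).$$
Use the norm $\|z\|_V=(z^\top Vz)^{1/2}$. By Cauchy–Schwarz, the bias of $\hat\vartheta$ has norm at most $2r^2$. Its noise has mean squared norm at most $d'\sigma^2/n_0=r^4/8$. Markov's inequality and the median device give $\|\hat\vartheta-\vartheta\|_V\le9r^2$ with probability at least $1-\delta$.

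Since $x\in\mathcal Y$, the estimate $I_x(y)+\langle\hat\vartheta,\varphi(y)-\varphi(x)\rangle$ has error at most $18\sqrt{d+1}\,r^2+2r^2\le r/8$. The number of deployments is $O(d^3\sigma^2\log(1/\delta))=O(\omega rS\log(1/\delta))$. ∎

### E.2 Proof of Theorem 2

Add one safeguard: if the amounts added to $e$ in steps 1, 3 and 4 would exceed $8\Delta$ in total, deploy the origin forever. We first analyse a run in which every estimate has its stated accuracy.

*Step 1: descent.* Throughout the loop,
$$\|m-v(y)\|\le e+\|y-x\|\qquad\text{for all }y.\tag{13}$$
By (11), this holds initially and after each refresh. It is preserved by moves, because $e$ grows by at least the distance travelled. Also $e\ge\Gamma$ throughout the loop.

Before a slide stops, its direction field is locally Lipschitz, and
$$\tfrac d{ds}F\le-\|g_{\mathrm K}+m\|+(e+s)\le-(e+s).$$
A slide of length $s$ thus lowers $F$ by at least $es+s^2/2$. Afterwards, with the updated $e$, we have $\|g_{\mathrm K}(x)+m\|\le2e$ and $\|\nabla F(x)\|\le3e$.

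At a jump or comparison we have $e\le2\Gamma$. So (13) gives, on $\mathbb B(x,r)$,
$$\|m-v(y)\|\le3\Gamma,\qquad|F(y)-F(x)-I_x(y)-\langle m,y-x\rangle|\le3\Gamma r.\tag{14}$$
A jump therefore lowers $F$ by at least $\Gamma r$. A move after a comparison lowers it by at least $r/8$.

*Step 2: counting.* In each of these three moves, $e$ grows by at most $8$ times the decrease of $F$. Likewise, $e^2$ grows by at most $40\Gamma$ times that decrease. The total decrease is at most $\Delta$, so the safeguard is never triggered. There are at most $8\Delta/r+1$ comparisons.

A refresh lowers $e$ by more than $\Gamma$, and lowers $e^2$ by three times its new value. Hence there are at most $10\Delta/\Gamma$ refreshes, and their new values of $e^2$ sum to at most $15\Gamma\Delta$.

*Step 3: the exit.* Suppose the loop exits at $x$. Let $y^\star$ minimize $F(y)+P(\|y-x\|)$ on $\mathbb B(x,r)$, where
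$$P(t):=t+14\Gamma\max\{t-r/2,\,0\}.$$
No jump was available, so (14) gives $F(y)>F(x)-7\Gamma r$ on the ball. Since $P(r)>7\Gamma r$, the point $y^\star$ is interior. The penalty is $15\Gamma$-Lipschitz, so $\|\nabla F(y^\star)\|\le15\Gamma$. By (14), $y^\star\in\mathcal Y$.

If $\|y^\star-x\|\ge r/2$, then $F(y^\star)\le F(x)-r/2$, and the comparison would have produced a move. Thus $\|y^\star-x\|<r/2$. There the penalty is locally $1$-Lipschitz, so $\|\nabla F(y^\star)\|\le1$.

*Step 4: the finish.* The final phase maintains $\|m-v\|\le e$ on $\mathbb B(x,r)$. This holds initially by (14). While $e>1$, an update gives error at most $e/4+3r\le e/2$, by (11). Comparing the minimizer $y$ with $y^\star$ gives $\|\nabla F(y)\|\le1+2e$. In particular, the final decision has gradient norm at most $3$.

*Step 5: the regret.* Bound (12) applies to every refresh and to every update in the final phase. By (14), points of $\mathcal Y$ have gradient norm at most $23\Gamma$. Adding refreshes, comparisons and the final phase, the regret before the final decision is at most
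$$C\log(1/\delta)\Big[\Big(d^2\Gamma\Delta+\frac{S\kappa^2\Delta}{\Gamma^3}\Big)+\omega S\Gamma^2\Delta+\big(d^2\Gamma^2+S\kappa^2\big)\Big].$$
Since $d^2\le S$ and $\Gamma^5=\kappa^2/\omega$, this is at most
$$\mathcal R^\star:=C\log(1/\delta)\,S\big(\omega^{3/5}\kappa^{4/5}T+\kappa^2\big).$$

*Step 6: failures.* On every run, the safeguard limits the number of estimator calls to $C(\Delta\sqrt d+\kappa)$. It also keeps all deployments within $C(\Delta+\kappa)$ of the origin. Since $\|\nabla F(0)\|^2\le2\kappa\Delta$, their gradient norms are at most $C\kappa^2\Delta$.

Choose $\delta=(d\kappa\Delta)^{-C}$ with $C$ large. Runs containing a failed estimate then contribute at most $1$ per round to the expected regret, and $\log(1/\delta)=O(\Lambda)$. Thus, for every $N$,
$$\mathcal R_N\le\mathcal R^\star+10N .$$
For $N\ge\mathcal R^\star$ this is at most $16N=N\varepsilon^2$. Finally, $\omega^{3/5}$ equals $1$ in the affine case and $d^{9/10}$ in general. ∎

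### E.3 Proof of Corollary 4

Run the general version of Algorithm 1 with $g_{\mathrm K}$ replaced by its multilinear interpolant on a grid of mesh $r/(4\kappa\sqrt d)$. Since $g_{\mathrm K}$ is $2\kappa$-Lipschitz, the interpolant is Lipschitz and within $r/2$ of it. The corresponding residual satisfies (11), so the analysis above applies.

The algorithm consults the field only within distance $r$ of its trajectory, which has length at most $8\Delta$. At the start, and after each further unit of length, deploy all grid points within distance $3$. This supplies every value needed, using at most $(Cd\kappa)^d\Delta$ rounds.

On a run without failures, each of these grid points is within distance $4$ of a point where $F\le F(0)$. At such a point $\|\nabla F\|^2\le2\kappa\Delta$, so each added round has regret at most $C\kappa^2\Delta$. This adds at most $(Cd\kappa)^{d+2}T^2$ to $\mathcal R^\star$. The treatment of failures is unchanged. ∎
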